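# THE EXACT SIZE OF THE FINITE-WINDOW OBSTRUCTION: CALIBRATION LAWS DETERMINE CONFORMAL MISCOVERAGE ONLY UP TO min(α, 1−α)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much does the law of a calibration window reveal about the coverage of the conformal threshold computed from it? A recent construction gives two stationary ergodic processes whose $B$ calibration scores have the same law, and whose miscoverage probabilities differ by $1/(B+1)$ across the nominal level $\alpha$. That difference vanishes as $B$ grows. We prove that the obstruction does not vanish. At every conformal rank, the largest possible difference lies between $\alpha_*=\min\{\alpha,1-\alpha\}$ and $(1+1/B)\alpha_*$. Every pair $x<\alpha<y$ with $y-x<\alpha_*$ occurs exactly, for finite-order Markov chains with positive transition probabilities. The minimax risk from many independent windows is therefore $\alpha_*/2$ up to a factor $1+1/B$, and the same gap holds for every separated-block geometry. For a test score $d=o(B)$ steps ahead, the largest difference is asymptotic to $\min\{1,d\alpha_*\}$ whenever $d\alpha_*\le1/2$ or $d\to\infty$. In the latter regime, at fixed $\alpha$, one calibration law can be compatible with miscoverage near zero and near one.

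## 1 INTRODUCTION

Split conformal prediction compares a new score with the $k$-th smallest of $B$ calibration scores. For exchangeable scores, the new one exceeds this threshold with probability at most $\alpha=(B+1-k)/(B+1)$ (Vovk et al., 2005). Stationarity alone gives no such guarantee. A user with stationary data may therefore want to check coverage from the calibration scores themselves.

**Two lines of work and the question between them.** One line bounds the loss of coverage in terms of assumed dependence coefficients (Oliveira et al., 2024; Barber & Pananjady, 2026; Zhai et al., 2026). The other asks what the window can certify when no coefficients are supplied. Its main result is Theorem 2.7 of Anonymous (2026), cited below as [NFL]: identical calibration laws can conceal miscoverage probabilities on opposite sides of $\alpha$, at distance $1/(B+1)$. That theorem has no converse, so it leaves open whether the ambiguity is merely one step of the rank grid.

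One might expect so. By stationarity, the window law determines the joint law of the test score and all calibration scores except the oldest. Removing one score moves the threshold by at most one order statistic.

**Our contribution: the ambiguity is as large as the nominal level.** A stationary process can arrange that, at a fraction $\alpha_*$ of all times, the oldest calibration score is the threshold and the test score lies next to it. The miss is then decided by two scores that never appear in the same window. A deterministic counting argument shows that this fraction is essentially maximal.

**Contributions.**

- **P1. One-step identification gap** (Theorem 2.2). We give upper and lower bounds within a factor $1+1/B$ at every rank. The lower bound exceeds that of [NFL] by the factor $\min\{k,B+1-k\}$.
- **P2. Growth with the horizon** (Theorem 2.3). The gap grows linearly with the forecast horizon until coverage is almost entirely unidentified.
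- **P3. Certification, blocks and mixing** (Corollaries 2.5–2.7). The gap governs estimation and honest release from repeated windows. It survives blocking, and it survives mixing times of order $B$.
- **P4. Intermediate lags** (Proposition 2.8). As a secondary result, we find the minimax risk for the block discrepancy at the lags left open in [NFL].

**Table 1: Ledger of claims.**

| Quantity | [NFL] | This paper |
|---|---|---|
| One-step gap, lower bound | $1/(B+1)$ | $\alpha_*$ |
| One-step gap, upper bound | none | $(1+1/B)\alpha_*$ |
| Miscoverage pairs realized | one pair, within $1/(B+1)$ of $\alpha$ | all $x<\alpha<y$ with $y-x<\alpha_*$ |
| Gap at horizon $d$ | not treated | $\sim\min\{1,d\alpha_*\}$ in the stated regimes |
| Restart rate of mixing witnesses | order $\alpha_*/B^2$ | order $\alpha_*/B$ |
| Exact discrepancy risk from $n$ scores | lag $2^n$ | every lag $h\ge n$ |

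**Related work.** The question is one of partial identification in the sense of Manski (2003). Several of our tools are established.

- Shifting a uniform variable cyclically, so that it almost always increases while keeping its law, is a classical device for problems with fixed marginals (cf. Makarov, 1981). It also underlies the witness of [NFL].
- The Markov extension of a shift-consistent marginal is standard (see Goldstein et al., 2017).
- Borga & Penaguiao (2019) use convexity and concatenation to describe the feasible frequencies of consecutive order patterns.
- Barber & Pananjady (2026) compare conformal quantiles before and after deleting scores.

To our knowledge, the counting lemma, the three constructions of Appendix A.2 and the resulting bounds are new.

**What this paper does *not* claim.** The results are worst-case statements about windows of length $B$. They do not say that conformal prediction usually fails on time series. They also do not apply when the law of a longer window, containing both the calibration and test positions, is known.

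## 2 WHAT A CALIBRATION LAW IDENTIFIES

### 2.1 SETUP AND ASSUMPTIONS

Fix integers $1\le k\le B$ and put

$$m=B+1-k,\qquad \alpha=\frac m{B+1},\qquad m_*=\min\{k,m\},\qquad \alpha_*=\frac{m_*}{B+1}.$$

A *process* is a strictly stationary real sequence $(S_t)_{t\in\mathbb Z}$. Intervals of times are integer intervals. The calibration window is $O_B=(S_1,\dots,S_B)$, and $S_{(k)}$ is its $k$-th smallest entry, counted with multiplicity. For a horizon $1\le d\le B$, the miscoverage is

$$\mu_d(P)=P\{S_{B+d}>S_{(k)}\},\qquad \mu=\mu_1 .$$

**Definition 2.1 (Twins and identification gap).** Two processes $P_-,P_+$ are *twins* if they give $O_B$ the same law. The *identification gap* is

$$\Gamma_d=\sup\{\mu_d(P_+)-\mu_d(P_-):\ P_-,P_+\text{ are ergodic twins}\}.$$

A process is *regular* if it is a finite-order Markov chain on a finite subset of $[0,1]$ with all transition probabilities positive.

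We write $\beta(t)$ for the total variation distance between the joint law of $((S_j)_{j\le0},(S_j)_{j\ge t})$ and the product of its two marginals. Regular processes are ergodic, and their $\beta(t)$ decays geometrically.

### 2.2 THE IDENTIFICATION GAP

**Theorem 2.2 (One-step gap at every conformal rank).** *For all $1\le k\le B$,*

$$\alpha_*\ \le\ \Gamma_1\ \le\ \Big(1+\frac1B\Big)\alpha_* .$$

*The upper bound also holds for nonergodic twins. Moreover, whenever $x<\alpha<y$ and $y-x<\alpha_*$, there are regular twins with $\mu(P_-)=x$ and $\mu(P_+)=y$.*

For $\alpha\le1/2$, a valid process can thus have a twin with miscoverage arbitrarily close to $2\alpha$. A process with arbitrarily small miscoverage can have an invalid twin.

**Theorem 2.3 (Gap at horizon $d$).** *Let $1\le d\le B$.*

*(a) $\Gamma_d\le\min\{1,\ m_*/\lfloor B/d\rfloor\}$. This bound also holds for nonergodic twins.*

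*(b) If $2dm_*\le B+d$, then $\Gamma_d\ge dm_*/(B+d)$.*

*(c) In all cases, $\Gamma_d\ge\min\{1,dm_*/B\}-m_*/B$.*

*(d) If $dm_*\ge B$, then $\Gamma_d\ge1-4/d-2d/B$.*

*(e) If $dm\ge B$, then for each $y<B/(B+1)$ there are regular twins with $\mu_d(P_-)<\alpha$ and $\mu_d(P_+)>y$.*

*The lower bounds are approached by regular twins. In particular, if $d/B\to0$, and either $d\alpha_*\le1/2$ throughout or $d\to\infty$, then*

$$\Gamma_d=(1+o(1))\min\{1,d\alpha_*\}.$$

The constructions are in Appendix A. We prove the upper bounds here.

A score tested at time $u$ is calibrated on $C_u=[u-B-d+1,\,u-d]$. Split this set into a hidden part and a visible part:

$$H_u=[u-B-d+1,\ u-B],\qquad V_u=[u-B+1,\ u-d].$$

The set $V_u\cup\{u\}$ fits in one window of length $B$. The miss event at time $u$ has two descriptions:

$$E_u=\big\{\#\{t\in C_u:S_t\ge S_u\}\le m-1\big\}=\big\{\#\{t\in C_u:S_t<S_u\}\ge k\big\}.$$

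Restricting each count to the visible part gives

$$E_u^+=\big\{\#\{t\in V_u:S_t\ge S_u\}\le m-1\big\},\qquad E_u^-=\big\{\#\{t\in V_u:S_t<S_u\}\ge k\big\}.$$

These events satisfy $E_u^-\subseteq E_u\subseteq E_u^+$.

**Lemma 2.4 (Counting lemma).** *Let $\ell=\lfloor B/d\rfloor$. Fix any real sequence and any progression $I=\{u_0,u_0+d,\dots,u_0+(\ell-1)d\}$. Then $E_u^+\setminus E_u$ occurs for at most $m$ times $u\in I$, and $E_u\setminus E_u^-$ occurs for at most $k$ times $u\in I$.*

*Proof.* Distinct elements of $I$ differ by at least $d$ and at most $B-d$. For $u,v\in I$ this gives three facts:

1. If $u<v$, then $u\in V_v$.
2. The sets $H_u$ are pairwise disjoint and lie in $(-\infty,u_0-d]$.
3. If $u>v$, then $H_u\subseteq V_v$. Indeed, $\min H_u\ge v-B+1$ and $\max H_u\le u_0-d\le v-d$.

Let $J\subseteq I$ be the set on which $E_u^+\setminus E_u$ occurs, and suppose it is nonempty. For each $u\in J$ there is a time $w(u)\in H_u$ with $S_{w(u)}\ge S_u$. Choose $v\in J$ with the smallest score. Map each $u\in J\setminus\{v\}$ to $u$ if $u<v$, and to $w(u)$ if $u>v$. By facts 1–3, this map is an injection into $\{t\in V_v:S_t\ge S_v\}$. Since $E_v^+$ occurs, $|J|-1\le m-1$.

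Now let $J$ be the set on which $E_u\setminus E_u^-$ occurs, again assumed nonempty. For each $u\in J$ there is $w(u)\in H_u$ with $S_{w(u)}<S_u$. Let $v$ be the earliest element of $J$ with the largest score. For $u\in J$ we have $S_u<S_v$ if $u<v$, and $S_{w(u)}<S_u\le S_v$ if $u>v$. The same map therefore injects $J\setminus\{v\}$ into $\{t\in V_v:S_t<S_v\}$. Since $E_v^-$ fails, $|J|-1\le k-1$. □

*Proof of the upper bounds in Theorems 2.2 and 2.3.* Take expectations in Lemma 2.4 and use stationarity. Every process satisfies

$$P(E_B^+)-\frac m\ell\le\mu_d(P)\le P(E_B^+),\qquad P(E_B^-)\le\mu_d(P)\le P(E_B^-)+\frac k\ell. \tag{1}$$

The events $E_B^\pm$ depend only on $O_B$. Hence the miscoverages of twins differ by at most $m_*/\ell$. For $d=1$ this equals $m_*/B=(1+1/B)\alpha_*$. □

### 2.3 CONSEQUENCES FOR CERTIFICATION

Suppose that $N$ independent copies of $O_B$ are observed, and allow independent randomization. The case $N=1$ is the experiment of [NFL]. Let $R_N$ be the minimax expected absolute error for estimating $\mu$ over ergodic processes. Call a statistic $U$ *honest* if $P\{U\ge\mu(P)\}\ge1-\delta$ for every ergodic $P$.

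**Corollary 2.5 (Estimation and release from repeated windows).** *For every $N\ge1$:*

*(a) The minimax risk satisfies*
$$\frac{\alpha_*}2\le R_N\le\Big(1+\frac1B\Big)\frac{\alpha_*}2+\frac1{2\sqrt N}.$$

*(b) For the twins of Theorem 2.2, every honest $U$ has $P_-\{U\ge y\}\ge1-\delta$. A rule that releases only when $U\le\alpha$ thus refuses under $P_-$ with probability at least $1-\delta$.*

*(c) There is an honest $U$ such that, under every process, $U\le\mu+(1+1/B)\alpha_*+\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$.*

*Proof.* Twins give the data the same law for every $N$. The lower bound in (a) follows from Le Cam's two-point argument, since $|z-x|+|z-y|\ge y-x$ for every estimate $z$. Honesty under $P_+$ gives (b).

For the remaining claims, let $G=E_B^+$ if $m\le k$, and $G=E_B^-$ otherwise. By (1), $\mu-P(G)$ lies in a known interval of length $m_*/B$. The empirical frequency $\hat g$ of $G$ has expected absolute error at most $1/(2\sqrt N)$. Adding the midpoint of the interval to $\hat g$ proves the upper bound in (a). Adding instead its right endpoint and $\sqrt{\log(1/\delta)/(2N)}$ proves (c), by Hoeffding's inequality applied to each tail. □

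Discarding observations between calibration blocks does not reduce the gap. Fix a block length $L\ge1$ and a lag $h\ge1$. Put $w=L+h-1$ and

$$A_b=\max\{S_t:(b-1)w<t\le(b-1)w+L\}.$$

**Corollary 2.6 (Every block geometry).** *Replace $\mu$ by the probability that $A_{B+1}$ exceeds the $k$-th smallest of $A_1,\dots,A_B$. Require twins to agree on the law of $(S_1,\dots,S_{Bw})$, which includes all skipped scores before the test block. Then Theorem 2.2 remains true, with "regular" replaced by "finite-valued and ergodic".*

**Corollary 2.7 (Mixing time of order $B$).** *Let $0<c<\alpha_*/2$ and $0<\varepsilon<c/B$. There are twins with $\beta(t)\le(1-\varepsilon)^t$ for all $t\ge1$ such that*

$$\mu(P_-)\le\alpha-(c-B\varepsilon),\qquad \mu(P_+)\ge\alpha+(c-B\varepsilon),\qquad \mu(P_+)-\mu(P_-)=2c(1-\varepsilon)^B.$$

The last statement concerns the other target of [NFL]. Let $\Delta_{B,h}$ be the total variation distance between the law of $(S_0,S_h,\dots,S_{Bh})$ and the product of its marginals.

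**Proposition 2.8 (Block discrepancy at every unobserved lag).** *Let $h\ge n\ge1$. Over ergodic binary processes with uniform marginal, the minimax absolute risk for estimating $\Delta_{B,h}$ from $(S_1,\dots,S_n)$ is $(1-2^{-B})/2$. For $B=1$, the value $1/4$ also holds without the restriction on the marginal.*

These three statements are proved in Appendix A.4.

### 2.4 THE NEAREST THEOREMS, AND WHAT THEY DO NOT IMPLY

- **The finite-window obstruction** ([NFL], Theorems 2.6–2.7). Its witness has one undetermined comparison in every $B$ steps. With $q$ amplitudes it has separation $(q-2)/(qB)$, and the stated choice $q=2(B+1)$ gives $1/(B+1)$. *Relation:* letting $q\to\infty$ and applying our upper bound gives $\Gamma_1=1/B$ for $k\in\{1,B\}$. That construction is therefore optimal at the two extreme ranks. *Not implied:* any separation above $1/B$, any upper bound, or the dependence on the horizon.

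- **Coverage under mixing** (Barber & Pananjady, 2026, Corollary 1). In our notation, their result gives
$$\mu\le\alpha+\min_{0\le\tau\le B}\Big\{\frac\tau{B+1}+2\beta(\tau+1)\Big\}.$$
*Relation:* if $\beta(t)\le(1-\varepsilon)^t$ and $B\varepsilon\to\infty$, then $\tau=\lfloor\sqrt{B/\varepsilon}\rfloor$ gives $\mu\le\alpha+o(1)$. At fixed $\alpha$, the order $\varepsilon\asymp1/B$ in Corollary 2.7 is thus the largest that permits a nonvanishing excess over $\alpha$. *Not implied:* their bounds concern one process and do not compare processes with a common window law.

- **Estimating dependence** (Judd & Esposito, 2026). They prove sample-complexity lower bounds for the average mixing time, using statistically close chains. *Relation:* our proof of Proposition 2.8 uses their delayed-register chain. *Not implied:* their target is not a rank event, and their bounds do not address exact nonidentification of coverage.

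## 3 WORKED INSTANCES

**The mechanism.** Take $(B,k)=(5,4)$, so that $\alpha=1/3$. Consider the sequence

$$\dots,\ 1,\ \cdot,\ \cdot,\ 0',\ 2,\ 1',\ 3,\ \cdot,\ \cdot,\ 2',\ 4,\ 3',\ 5,\ \dots$$

Here dots are very low scores, and $i'$ is a score very close to $i$. Among the five scores preceding $i'$, the second largest is $i$. So $i'$ is a miss exactly when $i'>i$, yet no window of length five contains both.

Each unprimed number is a miss, and no dot is. The miss frequency is therefore $1/3$ if every $i'$ lies below $i$, and $2/3$ if every $i'$ lies above $i$. Appendix A.1 turns such drifting sequences into stationary processes with exactly equal window laws.

**A 90% threshold.** At $(B,k)=(99,90)$, the pair in [NFL] has miscoverages of about $0.091$ and $0.101$. Theorem 2.2 gives twins with miscoverages $(0.002,0.101)$, and others with $(0.051,0.149)$ or $(0.099,0.198)$. Table 2 shows the effect of the horizon. At $d=10$, Theorem 2.3(e) gives a valid process with a twin whose miscoverage exceeds $0.98$.

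**Table 2: Bounds on $\Gamma_d$ at $(B,k)=(99,90)$, rounded to three decimals.**

| Horizon $d$ | 1 | 2 | 3 | 5 | 9 | 10 |
|---|---|---|---|---|---|---|
| Lower bound | .100 | .198 | .294 | .481 | .808 | .899 |
| Upper bound | .101 | .204 | .303 | .526 | .909 | 1 |

**Two score values suffice for a constant gap.** Draw a uniformly random binary word of length $B+1$ with exactly $m$ ones. Let $P_+$ repeat this word periodically, and let $P_-$ repeat its first $B$ letters periodically. Both are stationary because the letters are exchangeable, and they are twins.

Under $P_+$, a miss occurs exactly when the last letter is one. Under $P_-$, it occurs exactly when the first and last letters are both one. Hence

$$\mu(P_+)=\alpha,\qquad \mu(P_-)=\alpha\,\frac{m-1}B,$$

and the difference is $\alpha k/B>\alpha(1-\alpha)$. The proof of Lemma A.1 gives regular binary twins with miscoverages arbitrarily close to these.

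## 4 LIMITATIONS AND CONCLUSION

For $1<k<B$, we locate $\Gamma_1$ in an interval of length $\alpha_*/B$ but do not find its position in that interval. For fixed $d\ge2$ with $d\alpha_*>1/2$, and for $d$ comparable to $B$, the bounds of Theorem 2.3 need not match. The alphabets of our near-extremal twins grow as the separation approaches its limit. We do not determine the gap under a fixed mixing envelope.

Under stationarity alone, complete knowledge of the calibration law fixes one-step miscoverage only to within $\min\{\alpha,1-\alpha\}$ in the worst case, up to a factor $1+1/B$. This limit persists with larger calibration sets, with repeated windows and with separated blocks.

## REPRODUCIBILITY STATEMENT

No result depends on data or on a computer search. The numbers in Section 3 are evaluations of the stated formulas.

## REFERENCES

Anonymous. A sharp finite-window no-free-lunch for coverage-sufficient dependence: Exact block-conformal coverage under structural envelopes. Submission to ICLR 2027, 2026. Cited as [NFL].

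R. F. Barber and A. Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? In *Algorithmic Learning Theory*, PMLR 313, 2026. arXiv:2510.02471.

J. Borga and R. Penaguiao. The feasible region for consecutive patterns of permutations is a cycle polytope. arXiv:1910.02233, 2019.

S. Goldstein, T. Kuna, J. L. Lebowitz, and E. R. Speer. Translation invariant extensions of finite volume measures. *Journal of Statistical Physics*, 166:765–782, 2017.

N. A. Judd and A. R. Esposito. On the impossibility of estimating the average mixing time. arXiv:2610.10860, 2026.

G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory of Probability and Its Applications*, 26:803–806, 1981.

C. F. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.

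R. I. Oliveira, P. Orenstein, T. Ramos, and J. V. Romano. Split conformal prediction and non-exchangeable data. *Journal of Machine Learning Research*, 25(225):1–38, 2024.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

P. S. Zhai, M. Cheng, and W. B. Wu. Conformal coverage of time series: Validity and inference. arXiv:2609.33868, 2026.

## APPENDIX

## A CONSTRUCTIONS AND REMAINING PROOFS

### A.1 From Deterministic Templates to Regular Twins

Fix $B,k,d$. Let $\mathcal T$ be the set of points $(\mu_d(P_-),\mu_d(P_+))$ obtained from finite-valued twins, not necessarily ergodic. Let $\overline{\mathcal T}$ be its closure.

**Lemma A.1 (Regularization).** *The set $\overline{\mathcal T}$ is convex. Each of its points is a limit of points given by regular twins, and each interior point is attained by regular twins.*

*Proof.* Mixing pairs of twins with common weights gives twins, and $\mu_d$ is affine. This proves convexity.

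Take twins $P_\pm$ on a common finite alphabet $\mathcal A$, and let $Q$ be i.i.d. uniform on $\mathcal A$. For $0<\eta<1$, the processes $(1-\eta)P_\pm+\eta Q$ are twins. Their window laws $\nu_\pm$ of length $n=B+d$ are strictly positive on $\mathcal A^n$.

Form the chains of order $n-1$ with transition probabilities

$$\frac{\nu_\pm(a_1,\dots,a_n)}{\sum_a\nu_\pm(a_1,\dots,a_{n-1},a)}.$$

The first and last $(n-1)$-marginals of $\nu_\pm$ coincide. This marginal is therefore invariant, and the stationary chain has $n$-window law $\nu_\pm$. So the two chains are twins, with miscoverages

$$(1-\eta)\mu_d(P_\pm)+\eta\,\mu_d(Q). \tag{2}$$

An increasing relabeling of $\mathcal A$ into $[0,1]$ makes them regular. Letting $\eta\to0$ proves the approximation claim.

An interior point $z$ of $\overline{\mathcal T}$ lies in the interior of a triangle with vertices in $\mathcal T$. Take one alphabet $\mathcal A$ for the three corresponding pairs. For small $\eta$, we can write $z=(1-\eta)z'+\eta(\mu_d(Q),\mu_d(Q))$ with $z'$ in the triangle. A mixture of the three pairs realizes $z'$, and (2) then realizes $z$. □

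A *template* is a real sequence $(x_t)_{t\in\mathbb Z}$ in which every value that occurs has a first occurrence $t$, and all its other occurrences lie in $[t+B,\,t+B+d-1]$. These later times are *echoes*, and $t$ is their *anchor*. Two facts follow from the definition.

- **(F1)** If $u$ is an echo, its anchor is the only $t\in C_u$ with $x_t=x_u$, since the other echoes lie within $d-1$ of $u$. If $u$ is not an echo, there is no such $t$.
- **(F2)** For any $u$, every echo in $C_u$ has its anchor before $C_u$, at a time no later than $u-d-B$.

Put $a_u=\#\{t\in C_u:x_t>x_u\}$. Call $u$ *pivotal* if it is an echo and $a_u=m-1$. Call $u$ *forced* if it is not pivotal and $a_u\le m-1$. The template has *profile* $(\sigma,\rho)$ if the fractions of forced and pivotal times in $[1,T]$ tend to $\sigma$ and $\rho$ along some sequence $T\to\infty$.

**Lemma A.2 (Realization and reflection).** *If a template $x$ has profile $(\sigma,\rho)$, then $(\sigma,\sigma+\rho)\in\overline{\mathcal T}$. When $k$ and $m$ are exchanged, the template $-x$ has profile $(1-\sigma-\rho,\ \rho)$.*

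*Proof.* Fix $T\ge B+d$ and $q\ge3$. Relabel $x_1,\dots,x_T$ by positive integers, preserving order and equalities. For each value $v$, draw $U_v$ independently and uniformly from $\{0,\dots,q-1\}$. Set

$$W_t^\pm=\begin{cases}x_t+\big((U_{x_t}\pm1)\bmod q\big)/q,& t\text{ is an echo},\\[2pt] x_t+U_{x_t}/q,&\text{otherwise.}\end{cases}$$

Append $B$ zeros to $W_1^\pm,\dots,W_T^\pm$, repeat the resulting word periodically, and apply an independent uniform shift. This defines finite-valued stationary processes $P_\pm$.

Condition on the shift. A window of length $B$ meets at most one copy of $W^\pm_1,\dots,W^\pm_T$. It cannot contain both an anchor and one of its echoes, because they are at least $B$ apart. For each $v$, the window therefore uses at most one of $U_v$ and $(U_v\pm1)\bmod q$. These variables are uniform, and they are independent across $v$. So the window law does not depend on the sign, and $P_\pm$ are twins.

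For $B+d\le u\le T$ we have $C_u\subseteq[1,T]$. By (F1), the number of calibration scores that are at least $W_u^\pm$ equals $a_u$, plus one if $u$ is an echo whose score is below that of its anchor. Hence:

- a forced time is always a miss;
- a time with $a_u\ge m$ is never a miss;
- a pivotal time is a miss with probability $1-1/q$ under $P_+$, and $1/q$ under $P_-$.

Each period has only $2B+d-1$ other positions. Letting $T\to\infty$ along the given sequence, and $q\to\infty$, proves the first claim.

For $-x$, (F1) shows that the count becomes $a_u'=B-1-a_u$ at echoes and $a_u'=B-a_u$ elsewhere. At an echo, $a_u'=k-1$ exactly when $a_u=m-1$, so the pivotal times are unchanged. At a nonpivotal time, $a_u'\le k-1$ exactly when $a_u\ge m$. This proves the second claim. □

### A.2 Three Templates

In each construction we designate anchor times $\dots<t_0<t_1<\dots$, some of which may have no echoes. A time that is neither an anchor nor an echo is a *filler*.

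**Lemma A.3 (Separated anchors).** *Put $p=B+d$ and suppose $2dm\le p$. There is a template with profile $(m/p,\ dm/p)$. If $d=1$, there is also one with profile $(0,\ m/p)$.*

*Proof.* Place anchors at $t_{jm+l}=jp+2dl$, for $j\in\mathbb Z$ and $0\le l<m$. Then $t_{i+m}=t_i+p$, and consecutive anchors are at least $2d$ apart. Give anchor $i$ the echoes

$$[t_i+B,\ t_i+B+d-1]=[t_{i+m}-d,\ t_{i+m}-1].$$

These intervals are disjoint and contain no anchor. Any $p$ consecutive times contain $m$ anchors and $dm$ echoes.

Give a filler $t$ the value $-2^t$. All anchor values will be positive, so every filler $u$ has $a_u=B\ge m$.

If $u$ is an echo of anchor $i$, then

$$[t_i,\ t_{i+m}-2d]\subseteq C_u\subseteq[t_i-d+1,\ t_{i+m}-d-1].$$

Thus the anchors in $C_u$ are exactly those numbered $i,\dots,i+m-1$. By (F2), all echoes in $C_u$ belong to anchors before $i$.

First give anchor $i$ the value $2^i$. For an echo $u$ of anchor $i$, the higher entries in $C_u$ are precisely the $m-1$ later anchors. Every echo is therefore pivotal. Every anchor exceeds all earlier entries and is forced. The profile is $(m/p,dm/p)$.

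Now let $d=1$, and give anchor $i$ the value $2^{-i}$ instead. The set $C_u\cup\{u\}$ consists of $p$ consecutive times. If $u$ is an echo, the higher entries in $C_u$ are precisely its $m-1$ echoes, so $u$ is pivotal. If $u$ is an anchor, all $2m-1$ nonfillers in $C_u$ are higher, so $a_u\ge m$. The profile is $(0,m/p)$. □

The other two templates place anchors at

$$t_i=\lfloor iB/r\rfloor \tag{3}$$

for an integer $1\le r\le B$. Then $t_{i+r}=t_i+B$, so every $C_u$ contains exactly $r$ anchors. Each spacing between consecutive anchors is $\lfloor B/r\rfloor$ or $\lceil B/r\rceil$.

**Lemma A.4 (Evenly spaced anchors).** *There is a template with profile $\big(m/B,\ \min\{1,dm/B\}-m/B\big)$.*

*Proof.* Use (3) with $r=m$, and give anchor $i$ the value $2^i$. If $u$ is not an anchor and $H_u$ contains an anchor, make $u$ an echo of the earliest one. Give each remaining time $t$ the value $-2^t$.

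Anchors are forced, and fillers have $a_u=B$. For an echo $u$, its anchor is the earliest of the $m$ anchors in $C_u$. The other $m-1$ anchors are higher. All fillers in $C_u$ are lower, and so are all echoes in $C_u$ by (F2). Hence $u$ is pivotal.

The times $u$ for which $H_u$ contains an anchor form the set

$$\bigcup_i[t_i+B,\,t_i+B+d-1]=\bigcup_i[t_i,\,t_i+d-1].$$

If $dm\le B$, all spacings are at least $d$, and this set has density $dm/B$. If $dm\ge B$, all spacings are at most $d$, and it has density one. The set consists of all anchors and all echoes, and the anchors have density $m/B$. □

In Lemma A.4 the anchors take up a fraction $m/B$ of all times, however long the horizon is. The last template needs only a fraction of about $1/d$. It uses earlier echoes to keep the oldest anchor at the threshold rank.

**Lemma A.5 (Anchors converging from both sides).** *Suppose $dm_*\ge B$ and $\theta:=1-4/d-2d/B>0$. There is a template with a profile $(\sigma,\rho)$ such that $\rho\ge\theta$.*

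*Proof.* Use (3) with $r=\lceil B/d\rceil$. Then $r\le m_*$. All spacings are at most $d$, so every $H_u$ contains an anchor. Let $i(u)$ be the index of the earliest one. Put

$$p=(m-r)+(k-r)=B+1-2r,\qquad s=r+d-2.$$

Since $r<B/d+1$,

$$p-2s=B+5-4r-2d\ \ge\ B\theta>0. \tag{4}$$

*Construction.* List the nonanchor times in increasing order. Assign signs along this list with period $p$, using $m-r$ plus signs followed by $k-r$ minus signs. Call a nonanchor *settled* if its sign agrees with the signs of the $s$ preceding nonanchors.

Two settled times with the same index $i(u)$ are at most $d-1\le s$ apart, so they have the same sign. Let $\epsilon_i$ be this common sign, and set $\epsilon_i=+1$ if no settled time has index $i$. Define the values as follows.

- Anchor $i$ has value $\epsilon_i/(1+2^i)$.
- A settled time $u$ is an echo of anchor $i(u)$.
- An unsettled nonanchor $t$ is a filler with value $\pm(1+2^t)$, according to its sign.

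This is a template, and the value at every nonanchor has the sign assigned to that time.

*Settled times are pivotal.* Let $u$ be settled. The set $C_u$ consists of anchor $i(u)$, then $r-1$ later anchors, and $B-r=p+(r-1)$ nonanchors that are consecutive in the list. The later anchors have absolute value less than $|x_u|$. The nonanchors have absolute value greater than $|x_u|$; for echoes this follows from (F2).

Among the first $p$ of these nonanchors, exactly $m-r$ are positive. At most $d-1$ nonanchors lie strictly between $C_u$ and $u$. The last $r-1$ nonanchors of $C_u$ are therefore among the $s$ preceding $u$, and they share the sign of $u$.

- If $x_u>0$, the higher entries of $C_u$ are its positive nonanchors. There are $(m-r)+(r-1)=m-1$ of them.
- If $x_u<0$, the higher entries are its $m-r$ positive nonanchors and the $r-1$ later anchors. Again there are $m-1$.

So $u$ is pivotal.

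*Density.* Each period of the sign sequence has at most two sign changes, and each change makes at most $s$ nonanchors unsettled. Using $B-r\ge p$ and (4), the settled times have density at least

$$\frac{B-r}B\cdot\frac{p-2s}p\ \ge\ \frac{p-2s}B\ \ge\ \theta.$$

Pass to a subsequence along which the forced and pivotal fractions converge. □

### A.3 Lower Bounds in Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Take $d=1$, so that $p=B+1$ in Lemma A.3. If $m\le k$, that lemma applies and gives the profiles $(\alpha,\alpha)$ and $(0,\alpha)$.

If $m>k$, apply it with $k$ and $m$ exchanged, which gives $(\alpha_*,\alpha_*)$ and $(0,\alpha_*)$. Reflecting by Lemma A.2 gives the profiles $(\alpha-\alpha_*,\alpha_*)$ and $(\alpha,\alpha_*)$ at the original rank.

In both cases, Lemma A.2 yields

$$(\alpha,\ \alpha+\alpha_*)\in\overline{\mathcal T},\qquad(\alpha-\alpha_*,\ \alpha)\in\overline{\mathcal T}.$$

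Every process is its own twin, so $(x,y)\in\overline{\mathcal T}$ implies $(x,x)\in\overline{\mathcal T}$. Hence $(\alpha,\alpha)\in\overline{\mathcal T}$ as well. The triangle spanned by these three points has interior

$$\{(x,y):\ x<\alpha<y,\ \ y-x<\alpha_*\}.$$

By Lemma A.1, each point of this set is attained by regular twins. Letting $y-x\uparrow\alpha_*$ gives $\Gamma_1\ge\alpha_*$. □

*Proof of Theorem 2.3(b)–(e).* By Lemmas A.1 and A.2, a profile $(\sigma,\rho)$ gives regular twins with separation arbitrarily close to $\rho$. Reflection preserves $\rho$, so for (b)–(d) we may assume $m=m_*$. These three parts then follow from Lemmas A.3, A.4 and A.5 respectively.

For (e), Lemmas A.4 and A.2 give $(m/B,1)\in\overline{\mathcal T}$, and a constant process gives $(0,0)\in\mathcal T$. Choose $\max\{y,0\}<\lambda<B/(B+1)$. By convexity, $(\lambda m/B,\lambda)\in\overline{\mathcal T}$. Its first coordinate is less than $\alpha$, and its second exceeds $y$. Approximate this point using Lemma A.1.

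For the asymptotic statement, let $d/B\to0$. Part (a) gives $\Gamma_d\le(1+o(1))\min\{1,d\alpha_*\}$. If $d\alpha_*\le1/2$, then $2dm_*\le B+1\le B+d$, and (b) matches this bound. In general, using (c) when $dm_*\le B$ and (d) otherwise,

$$\Gamma_d\ge\Big(1-\frac4d-\frac{2d}B\Big)\min\Big\{1,\frac{dm_*}B\Big\}.$$

This matches the upper bound when $d\to\infty$. □

### A.4 Blocks, Mixing and the Block Discrepancy

*Proof of Corollary 2.6.* The sequence $(A_b)$ is stationary, and $A_1,\dots,A_B$ are functions of $S_1,\dots,S_{Bw}$. Applying (1) to $(A_b)$ gives the upper bound.

For the remaining claims, take regular twins $P_\pm$ from Theorem 2.2. For either sign, let $X^0,\dots,X^{w-1}$ be independent copies of that process. Define

$$Y_{jw+c}=2c+X_j^c\quad(j\in\mathbb Z,\ 0\le c<w),\qquad S_t=Y_{t+\Phi},$$

where $\Phi$ is independent and uniform on $\{0,\dots,w-1\}$. The copies are mixing, so $Y$ is stationary and ergodic under the shift by $w$. Hence $S$ is stationary and ergodic.

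Any $Bw$ consecutive times contain exactly $B$ consecutive entries of each copy. The observed law is therefore the same for both signs.

Given $\Phi$, all blocks meet the same residues modulo $w$, and each block meets each of these residues once. Let $c$ be the largest of them. Since the copies take values in $[0,1]$, we have $A_b=2c+X^c_{j_0+b}$ for some $j_0$ that does not depend on $b$. The block miscoverage thus equals $\mu(P_\pm)$. □

*Proof of Corollary 2.7.* We apply the restart device of [NFL], Theorem A.6.8, to twins $Q_\pm$ with miscoverages $\alpha\pm c$. These exist by Theorem 2.2. Cut each bond $(t,t+1)$ of $\mathbb Z$ independently with probability $\varepsilon$. Fill the resulting intervals with independent stationary segments of $Q_\pm$, and call the resulting process $P_\pm$.

Given the cuts, the law of $O_B$ is a product of window laws of length at most $B$. Hence $P_\pm$ are twins. The same argument applies to $(S_1,\dots,S_{B+1})$ whenever at least one of its $B$ bonds is cut. With $\kappa=(1-\varepsilon)^B$, it follows that

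$$\mu(P_\pm)=\kappa(\alpha\pm c)+(1-\kappa)\nu$$

for a common $\nu\in[0,1]$. Since $1-\kappa\le B\varepsilon$, this gives the three claims about miscoverage.

For the mixing bound, let $I$ be the interval containing time $0$. Resample the scores on $I\cap[1,\infty)$ as an independent stationary segment. Given the cuts, the past $(S_j)_{j\le0}$ and the modified future are independent, and their laws depend on disjoint sets of bonds. They are therefore independent unconditionally.

The modified future has the original law. It agrees with the original from time $t$ onward unless $t\in I$, which has probability $(1-\varepsilon)^t$. Thus $\beta(t)\le(1-\varepsilon)^t$. □

*Proof of Proposition 2.8.* Let $S_{t+h}=S_t+\xi_t\pmod2$, where the $\xi_t$ are independent Bernoulli$(\eta)$ innovations and $0<\eta<1$. This is the delayed register of Judd & Esposito (2026). Its stationary version is regular, and any $h$ consecutive scores are independent fair bits. Since $n\le h$, the observation has the same law as under the i.i.d. process, for which $\Delta_{B,h}=0$.

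Under the register, the event $S_0=S_h=\dots=S_{Bh}$ has probability $(1-\eta)^B$. Under the product law it has probability $2^{-B}$. Hence $\Delta_{B,h}\ge(1-\eta)^B-2^{-B}$. The two-point argument, followed by $\eta\downarrow0$, gives risk at least $(1-2^{-B})/2$.

The upper bound is the range argument of [NFL], Theorems 2.4–2.5. With uniform marginals, each atom of the joint law has mass $a\le1/2$, so $\min\{a,2^{-B-1}\}\ge2^{-B}a$. Summing over atoms gives $\Delta_{B,h}\le1-2^{-B}$. For $B=1$ and any binary marginal, $\Delta_{1,h}=2|\mathrm{Cov}(S_0,S_h)|\le1/2$. In each case, the constant estimator at the midpoint of the range attains the lower bound. □
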